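# Exponential depth lower bounds for monotone residual networks of width up to 2n − 34 with a small skip connection

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchi, Gharesifard and Tabuada certify the uniform error of a residual network from its training error by constraining its layers to be monotone. To learn a map on $\mathbb{R}^n$ they use $2n$ neurons per layer and a linear skip connection, whose norm enters the certificate. We show that, if this norm is below a small constant depending on $n$, saving 34 neurons can make the required depth exponential, even for targets for which $n$ neurons suffice. For every $n\ge 34$ we construct sets of $d$ samples that width $n$ fits to any accuracy, that width $2n$ fits with $O(d^3)$ layers, and that need $2^{\Omega(d)}$ layers to reach a small constant error at every width up to $2n-34$. It is also PSPACE-hard to distinguish data that width $n$ can fit from data that width $2n-34$ cannot. For even $n\ge 68$ we construct a Lipschitz monotone map on the cube that is a uniform limit of networks of width $n$, but needs depth $\exp(\varepsilon^{-1+o(1)})$ or more for accuracy $\varepsilon$ at every width up to $3n/2-34$. The results cover the logistic, hyperbolic tangent, soft plus and ReLU activations.

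**Keywords:** Deep residual networks, monotonicity, depth lower bounds, uniform approximation.

## 1. Introduction

A neural network placed in a control loop should come with a bound on its worst-case error. Monotonicity provides one, since a monotone map is trapped between its values at nearby samples. Building on (Tabuada and Gharesifard, 2020), Marchi et al. (2021) turned this observation into a training procedure. Constraints on the weights make a residual network of width $2n$ monotone, and a linear map $A$ is added to its output so that general functions on $\mathbb{R}^n$ can be learned. The resulting error bound grows with $\|A\|$, which suggests keeping $A$ small. They also state that the training error can be made arbitrarily small by increasing the depth, but give no estimate of that depth.

This paper asks whether the width $2n$ can be reduced while $A$ is kept small. We pose the question in its most favorable form, by promising that the target can be approximated arbitrarily well with only $n$ neurons and $A=0$. One might expect a few spare neurons to make such a target accessible at moderate depth. We show that almost $n$ spare neurons can be necessary.

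We make three contributions. In each, $n$ is fixed, the activation satisfies Assumption 1 below, and the lower bound concerns networks with $\|A\|\le\gamma$, where $\gamma>0$ depends only on $n$.

1. For $n\ge34$, there are sets of $d$ samples that width $n$ can fit, but for which training error $\gamma$ requires depth $2^{\gamma d}$ at every width up to $2n-34$ (Theorem 13). At width $2n$, depth $O(d^3)$ suffices. The width in this lower bound is thus optimal up to an additive constant. The exponent is optimal up to a factor $O(\log d)$, and the restriction on $A$ cannot be dropped.
2. For $n\ge34$, it is PSPACE-hard to distinguish data that width $n$ can fit from data on which width $2n-34$ has error above $\gamma$ at every depth (Theorem 14).
3. For even $n\ge68$, a single Lipschitz monotone map on $[0,1]^n$ is a uniform limit of networks of width $n$, yet needs depth $\exp\big(c/(\varepsilon\log^2(1/\varepsilon))\big)$ for accuracy $\varepsilon$ at every width up to $3n/2-34$ (Theorem 15). At width $2n$, depth polynomial in $1/\varepsilon$ suffices.

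Most work on narrow networks asks which widths permit universal approximation; see (Park et al., 2021) and, for residual networks, (Kuehn et al., 2026; Zhou et al., 2026). Lu et al. (2017) asked whether reducing the width can force a very large depth. For unconstrained ReLU networks, Vardi et al. (2022) showed that it costs only a polynomial factor, for approximation with high probability. For monotone networks, Mikulincer and Reichman (2022) proved that $d$ samples can be interpolated with $O(nd)$ threshold units, and gave size lower bounds that are exponential in a power of a growing dimension. Width–depth tradeoffs are known for monotone algebraic branching programs (Dörfler and Rogovskyy, 2026), and Bournez et al. (2026) study the complexity of verifying a given narrow network. We know of no earlier exponential depth bound that holds for targets realizable at width $n$ and survives the addition of nearly $n$ neurons.

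Our proofs borrow several ideas. Treating the coordinates that separate incomparable pairs as colours is standard in the dimension theory of posets (Yannakakis, 1982; Trotter, 1992). Our wires are modeled on the forbidding paths of Bonsma and Cereceda (2009), who proved PSPACE-completeness and superpolynomial distances for graph recolouring. Recolouring with extra colours is discussed in (Cereceda, 2007). We also use an elementary form of the dichotomy for intersecting families of Hilton and Milner (1967), and a cancellation argument of the kind used in additive measurement (Scott, 1964). The main new step is Proposition 12. We place a copy of a puzzle on every quadruple of coordinates, show that each layer leaves some copy without help from spare neurons, and show that moving the spare neurons between layers gives no shortcut.

## 2. Monotone deep residual networks

This section recalls the model of (Marchi et al., 2021) and proves the upper bounds that we need. Vectors carry the infinity norm, matrices carry the induced norm, and $\preceq$ is the coordinatewise order.

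### 2.1. The constrained control system

A residual network of width $N$ is modeled by the control system

$$z(k+1)=z(k)+s(k)\Sigma(W(k)z(k)+b(k)),\tag{1}$$

where $z(k)\in\mathbb{R}^N$, the inputs are $(s(k),W(k),b(k))\in\mathbb{R}\times\mathbb{R}^{N\times N}\times\mathbb{R}^N$, and $\Sigma$ applies an activation $\sigma$ to each coordinate. With $\overline{D\sigma}$ denoting the least Lipschitz constant of $\sigma$, the inputs must satisfy

$$s(k)w_{ij}(k)\ge0\quad(i\ne j),\qquad 1+s(k)w_{ii}(k)\overline{D\sigma}\ge0.\tag{2}$$

Throughout, a *network* of width $N$ and depth $\ell$ is a map

$$\Phi=\beta\circ Z^\ell\circ\alpha+A:\mathbb{R}^n\to\mathbb{R}^n.$$

Here $Z^\ell$ is the $\ell$-step flow of (1) under inputs satisfying (2), the linear maps $\alpha:\mathbb{R}^n\to\mathbb{R}^N$ and $\beta:\mathbb{R}^N\to\mathbb{R}^n$ have nonnegative entries, and $A$ is linear. Marchi et al. take $N=2n$, $\alpha(x)=(x,x)$ and $\beta(x,y)=x$, as we do in our upper bounds at width $2n$. In our upper bounds at width $n$, both maps are the identity. No bound is placed on the size of the weights.

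**Assumption 1** *The activation $\sigma$ is nondecreasing, Lipschitz and not affine. It is bounded, convex or concave.*

The lower bounds use only the following property of the layers.

**Definition 1 (Simple layer)** *A map between Euclidean spaces is a simple layer if each of its components has the form $G(L_1(z),L_2(z))$, where $G$ is nondecreasing in both arguments and each of $L_1,L_2$ is a sum $\sum_j\psi_j(z_j)$ of nondecreasing functions of single coordinates.*

**Lemma 2** *Simple layers are monotone. The maps $\alpha$, $\beta$ and the steps of (1) satisfying (2) are simple layers.*

**Proof** Only the steps with $s\neq0$ need an argument. For component $i$, take $L_1=z_i$, $L_2=\sum_{j\ne i}sw_{ij}z_j$ and $G(a,c)=a+s\sigma(w_{ii}a+c/s+b_i)$. The function $G$ is nondecreasing in $c$ because $\sigma$ is nondecreasing, and in $a$ by (2). ■

Feedforward layers with nonnegative weights and nondecreasing activations are also simple, so our lower bounds apply to them as well.

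### 2.2. Steering finite ensembles

Let $S$ be a set of $d$ samples. A *configuration* is a map $z:S\to\mathbb{R}^N$. It is *generic* if every coordinate $z_i$ is injective. Two configurations have the same *order type* if each coordinate orders the samples in the same way in both, ties included.

We write $z\leadsto z'$ *in $\ell$ layers* if flows of (1) and (2) with at most $\ell$ steps take $z$ arbitrarily close to $z'$. Flows are continuous, so this relation is transitive and the numbers of layers add.

**Lemma 3** *If $z$ and $z'$ have the same order type, then $z\leadsto z'$ in $O(d)$ layers for each coordinate in which they differ.*

**Proof** The range of $\sigma$ contains an interval, so two steps with $W=0$ and opposite values of $s$ produce any translation. Three steps therefore produce

$$z_i\mapsto z_i+s\sigma(wz_j+b)+c,\tag{3}$$

with all other coordinates fixed, provided $sw\ge0$ if $j\ne i$, and $1+sw\overline{D\sigma}\ge0$ if $j=i$. We take $j=i$ and adjust the gaps between consecutive distinct values of $z_i$.

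Given $\lambda>0$, choose $b$ such that $D\sigma(b)$ exists, is positive, and is at least $(1-\lambda)\overline{D\sigma}$. Put $sw=(\lambda-1)/D\sigma(b)$ and $c=-s\sigma(b)$. As $w\to0$, (3) converges to multiplication by $\lambda$.

If $\sigma$ is bounded, taking $s>0$ and $w\to\infty$ enlarges any one gap by any prescribed amount. We first scale so that all gaps are too small, then enlarge them one at a time, and finally translate.

If $\sigma$ is convex or concave, its slopes at the two ends of the line are $\overline{D\sigma}$ and some $D_0<\overline{D\sigma}$. Fix $sw=-a$ with $0\le a<1/\overline{D\sigma}$, put $b=-w\theta$, and let $w\to\pm\infty$. The limit is piecewise linear with breakpoint $\theta$ and slopes $1-a\overline{D\sigma}$ and $1-aD_0$, in either order. Every positive ratio of slopes is obtained in this way. One breakpoint at each sample value sets all ratios of adjacent gaps. A scaling and a translation finish the proof. ■

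**Lemma 4** *Let $z,z'$ be generic configurations that differ only in coordinate $i$. If $z(p)\preceq z(q)$ implies $z'(p)\preceq z'(q)$ for all $p,q\in S$, then $z\leadsto z'$ in $O(d^3)$ layers.*

**Proof** We pass from the order of $z_i$ to that of $z_i'$ by at most $d^2$ adjacent transpositions, each exchanging a pair with $z_i(p)<z_i(q)$ and $z_i'(p)>z_i'(q)$. By hypothesis, such a pair has $z_j(p)>z_j(q)$ for some $j\ne i$. Choose $w>0$ and $b$ with

$$\Delta=\sigma(wz_j(p)+b)-\sigma(wz_j(q)+b)>0.$$

Use Lemma 3 to make the gap between $p$ and $q$ in coordinate $i$ equal to $\Delta/2$, and all other gaps larger than the oscillation of $\sigma(wz_j+b)$ on $S$. Then (3) with $s=1$ exchanges $p$ and $q$ and no other pair. After the last transposition, apply Lemma 3 once more. ■

A *data set* is a pair of configurations $x,y:S\to\mathbb{R}^n$. It is *monotone* if $x(p)\preceq x(q)$ implies $y(p)\preceq y(q)$. The *training error* of $\Phi$ is $\max_p\|\Phi(x(p))-y(p)\|$. A class of networks *fits* the data if the infimum of the training error over the class is zero.

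**Proposition 5** *(a) Networks of width $2n$ and depth $O(nd^3)$ with $A=0$ fit every monotone data set with $x$ generic.*

*(b) If a network of width $N$ has training error below $\varepsilon$, then so does one with the same $\alpha,\beta,A$ and depth $O(Nd)\,d^{Nd}$.*

**Proof** (a) For small $\varepsilon'>0$, the targets $y+\varepsilon'x$ are generic and monotone. Starting from $(x,x)$, replace the first $n$ coordinates by these targets one at a time. Lemma 4 applies because the last $n$ coordinates still hold $x$.

(b) There are at most $d^{Nd}$ order types. Follow the configurations produced by the network. From the current one, jump by Lemma 3 to the last one of the same order type, apply the next layer if there is one, and repeat. No order type is used twice. ■

### 2.3. Uniform approximation

For each $\delta\in(0,1)$, perturbing a grid gives a generic set of $O(\delta^{-n})$ points in $\mathbb{R}^n$ such that every $x\in[0,1]^n$ satisfies $\underline x\preceq x\preceq\overline x$ for two of them with $\|\overline x-\underline x\|\le\delta$. Suppose $\Phi$ is monotone, $f$ is $\Lambda$-Lipschitz, and $\|\Phi-f\|\le e$ on this set. Then $\Phi(\underline x)\preceq\Phi(x)\preceq\Phi(\overline x)$ gives

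$$\|\Phi-f\|_{L^\infty([0,1]^n)}\le e+\Lambda\delta.\tag{4}$$

This is the bracketing argument behind Theorem 7 of (Marchi et al., 2021).

## 3. Main results

### 3.1. Puzzles with long solutions

**Definition 6 (Puzzle)** *A puzzle has cells $1,\dots,m$, each with its own finite set of options, and a symmetric conflict relation on the options. An option may conflict with itself. The puzzle has bandwidth $B$ if conflicting options belong to cells at distance at most $B$. A set of options is free if it contains no conflict, and a position is a set with one option from each cell. Two free positions $P_{\rm in},P_{\rm out}$ are given. A solution of length $L$ is a sequence of positions $P_{\rm in}=P_0,\dots,P_L=P_{\rm out}$ in which every $P_k\cup P_{k+1}$ is free.*

The only external theorem we use is the following. It is needed only for Theorem 14.

**Theorem 7 (Wrochna (2018))** *There is a finite directed graph for which it is PSPACE-complete to decide whether one given walk can be turned into another of the same length by changing one vertex at a time, with every intermediate sequence being a walk.*

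**Lemma 8** *There is an absolute constant $B\ge1$ such that the following hold for puzzles of bandwidth $B$ with three options per cell.*

*(a) For every $M\geq1$, there is a solvable puzzle with $7M$ cells all of whose solutions have length at least $2\cdot3^M$.*

*(b) Deciding solvability is PSPACE-hard.*

**Proof** We first allow a bounded number of options per cell. Then (b) is Theorem 7: the options are the vertices, and non-edges give conflicts between consecutive cells. A step with free union can be carried out one cell at a time, so the two notions of solution agree.

For (a), take $M$ cells with options $0,\dots,6$. Options of one cell conflict if they differ by at least 2. Options 0 and 4 of cell $C+1$ conflict with all options of cell $C$ except 0. Options 2 and 6 of cell $C+1$ conflict with all options of cell $C$ except 6. All cells start at 0 and end at 6. The puzzle is solvable by induction, since the lower cells can run a solution forwards or backwards while the top cell rests at an odd option. Each passage of cell $C+1$ between 0 and 6 forces three such passages of cell $C$. Cell 1 therefore makes at least $6\cdot3^{M-1}$ moves.

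Now replace each cell with $e$ options by a block of $e$ cells with options *left*, *here* and *right*. Within the block, *right* in cell $a$ conflicts with *left* in cell $a+1$. The option *left* in the first cell and the option *right* in the last cell conflict with themselves. The option *here* in cell $a$ inherits the conflicts of the old option $a$. We encode that option by *here* in cell $a$, *right* before it and *left* after it.

Every free position has a *here* in each block. Choosing one in each block turns a new solution into an old one of the same length. Conversely, an old step is simulated block by block. To pass from $a$ to $a'>a$, set cell $a'$ to *here*, and then set cells $a'-1,\dots,a$ to *right*, in this order. Reverse this procedure when $a'<a$. The bandwidth remains bounded. ■

### 3.2. From puzzles to samples

Fix a puzzle with three options $(C,1),(C,2),(C,3)$ in each cell $C$ and bandwidth $B$. Fix also $r\ge34$, and call $1,\dots,r$ *directions*. We build *walls*, each with one direction, and *flats*, each of which is a set of walls with distinct directions. A wall will become a coordinate hyperplane, and a flat will become a pair of samples near the intersection of its walls.

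A *frame* is a tuple $J=(j_1,j_2,j_3,h)$ of distinct directions. There are three kinds of flats.

- For each cell and each direction, a *guard* consists of one new wall of that direction.
- For each cell $C$ and frame $J$, a *cell flat* consists of three new walls $H(C,J,o)$ of directions $j_o$, for $o=1,2,3$. The wall $H(C,J,o)$ represents the option $(C,o)$.
- Consider any ordered pair of conflicting options $(C,o),(C',o')$, any frames $J,J'$, and any directions $i,i'$ such that every three consecutive entries of
$$(j_o,\ h,\ i,\ i',\ h',\ j'_{o'})\tag{5}$$
are distinct. For each such choice there is a *wire* with walls $H_0,\dots,H_5$ of the directions (5). Here $H_0=H(C,J,o)$, $H_5=H(C',J',o')$, and the other four walls are new. Its five flats are $\{H_{e-1},H_e\}$. The middle one, with directions $i,i'$, is its *bridge*.

Guards and cell flats are the *hosts* of their walls. In a wire, the host of $H_e$ is $\{H_{e-1},H_e\}$ for $1\le e\le4$. The other flats containing a wall are its *guests*. A host and a guest share exactly one direction, and each has a direction that the other lacks. Only a wall $H(C,J,o)$ can have several guests. These all have directions $j_o,h$, and their walls of direction $h$ are distinct.

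Put the guards and cell flats of $C$, with their walls, in *station* $C$. Put the flats and new walls of a wire in station $\min(C,C')$. Each station contains at most $Q$ flats and walls, where $Q$ depends only on $r$. Give those in station $C$ distinct integer *labels* $t(\cdot)$ in $((C-1)Q,CQ]$, and set

$$K=(2B+1)Q,\qquad\eta=\frac1{4K},\qquad\gamma=\frac{\eta}{2K+4}.$$

Two flats are *near* if their stations differ by at most $B$. Flats sharing a wall are near, and at most $K$ flats share a wall. If $u,v$ are near, then $t(u)$ differs by less than $K$ from the labels of $v$ and of its walls.

A *state* gives each wall either to its host or to all its guests, in such a way that every flat *owns* at least one wall. Two states differ by a *flip* if they differ at exactly one wall. Let $T$ be a free set containing a position. A state is *adapted* to $T$ if the cell flats own exactly the walls representing options in $T$, and every wire is oriented. This means that either each of its flats $\{H_{e-1},H_e\}$ owns $H_e$, or each owns $H_{e-1}$. Adapted states exist because at least one end of every wire represents an option outside $T$. Fix states $\omega_{\rm in}$ and $\omega_{\rm out}$ adapted to $P_{\rm in}$ and $P_{\rm out}$.

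**Lemma 9** *If the puzzle is solvable, then a sequence of flips joins $\omega_{\rm in}$ to $\omega_{\rm out}$.*

**Proof** Two states adapted to $T$ can differ only on wires with both end options outside $T$. Such a wire is reoriented by flipping $H_1,\dots,H_4$ in this order or in the reverse order. If $P\subseteq T$ is a position, a state adapted to $T$ becomes adapted to $P$ when the walls representing $T\setminus P$ are given to their guests one at a time. Flips are reversible, so it suffices to apply these observations to each $T=P_k\cup P_{k+1}$. ■

We next list the order relations that the samples must satisfy. Section 3.4 uses the case $\nu=0$ of the following definition, and Section 3.5 uses $\nu=1$.

**Definition 10 (Realization)** *Let $\nu\in\{0,1\}$. The items are the flats and, if $\nu=1$, one probe for each pair $(u,H)$ consisting of a flat and one of its walls. This probe has the station of $u$ and a single direction, that of $H$. Each item $u$ has two samples $p_u,q_u$. Given a configuration $x$ of these samples, write $u\to v$ if $x(p_u)\preceq x(q_v)$, and say that $u,v$ cross if $u\to v\to u$. We call $x$ a realization of order $\nu$ if:*

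*(R1) near items with no common direction cross;*

*(R2) $u\to v$ whenever $u,v$ are near flats with exactly one common direction and, in that direction, the wall of $u$ has a smaller label than the wall of $v$;*

*(R3) the host of a wall crosses each of its guests and, if $\nu=1$, the probe of $(u,H)$ crosses both $u$ and the host of $H$.*

For each state $\omega$ we define a configuration $x^\omega$ of the samples of the flats in $\mathbb{R}^r$. If $i$ is not a direction of $u$, put

$$x_i^\omega(p_u)=t(u)-K-\tfrac13,\qquad x_i^\omega(q_u)=t(u)+K+\tfrac13.\tag{6}$$

Now let $H$ be a wall of direction $i$, with host $v$ and guests $u_1,\dots,u_e$. If $e\ge2$, number the guests by increasing label of their other wall. The $i$-th coordinates of the samples of these flats are equally spaced from $t(H)-\frac14$ to $t(H)+\frac14$, in the order

$$\begin{aligned}
&p_{u_1}<\dots<p_{u_e}<q_v<p_v<q_{u_1}<\dots<q_{u_e}&&\text{if the host owns }H,\\
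&p_v<q_{u_1}<p_{u_1}<\dots<q_{u_e}<p_{u_e}<q_v&&\text{otherwise.}
\end{aligned}\tag{7}$$

**Lemma 11** *Each $x^\omega$ is a realization of order 0 in which distinct samples differ by at least $\eta$ in every coordinate. If $u$ owns a wall of direction $i$, then $x_i^\omega(p_u)\ge x_i^\omega(q_u)+\eta$. A flip changes only one coordinate and does not change the relation $\preceq$ between samples.*

**Proof** The two quantitative claims follow from (6) and (7). For near flats $u,v$, we have $x_i^\omega(p_u)<x_i^\omega(q_v)$ whenever one of them lacks the direction $i$. This gives (R1) and (R2). Together with (7) it gives (R3).

A flip at $H$ reverses, in coordinate $i$, only pairs of the following three kinds. We check that the other coordinates make each of them incomparable.

- The pair $p_u,q_u$, for a flat $u$ containing $H$. In one of the two states $u$ does not own $H$, so it owns another wall in both. In the direction of that wall $p_u$ is larger. In a direction that $u$ lacks, $q_u$ is larger.
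- The pairs $p_v,p_u$ and $q_v,q_u$, for the host $v$ and a guest $u$. By (6), a direction belonging only to $v$ and one belonging only to $u$ order these pairs oppositely.
- The pair $p_{u_a},q_{u_c}$ with $a>c$. The first sample is larger in the second common direction of the guests, and smaller in a direction that both lack. ■

### 3.3. One layer makes at most one move

A real function $\zeta$ of the samples *serves* an item $u$ if $\zeta(p_u)>\zeta(q_u)$.

**Proposition 12** *Let $z^0$ be a realization of order $\nu$, and let $z^1,\dots,z^L$, with $L\ge1$, be obtained from it by successive simple layers. Suppose that:*

- *every $z^k$ has at most $(2+\nu)r-34$ coordinates;*
- *every item is served by a coordinate of $z^L$;*
- *for each direction $i$, one coordinate of $z^0$ serves all flats owning a wall of direction $i$ in $\omega_{\rm in}$, and one coordinate of $z^L$ does the same for $\omega_{\rm out}$.*

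*Then the puzzle has a solution of length $L$.*

**Proof** Call the coordinates of $z^k$ the neurons of layer $k$. Since the layers are monotone, every item is served in every layer. Every neuron $\zeta$ also respects the order of $z^0$, so

$$\zeta\text{ serves }w\ \text{ and }\ u\to w\to v\quad\Longrightarrow\quad\zeta(p_u)\le\zeta(q_w)<\zeta(p_w)\le\zeta(q_v).\tag{8}$$

In particular, no neuron serves two crossing items.

*Step 1: types of neurons.* Fix a layer $k$ and a cell $C$. Consider only the items in stations $C-B,\dots,C$. They are pairwise near, and include the guards and cell flats of $C$ and all wires attached to $C$.

By (R1), the direction sets of the items served by one neuron intersect pairwise. If some direction belongs to all of them, choose one and call it the *type* of the neuron. Otherwise the neuron is *untyped*.

An item with the single direction $i$ can only be served by a neuron of type $i$. A guard and, if $\nu=1$, its probe therefore force at least $1+\nu$ neurons of each type. Let $U$ be the set of directions with exactly $1+\nu$ neurons of that type. For any set $V$ of directions, at least $(2+\nu)(r-|V|)-|U|$ neurons have a type outside $V$. Hence

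$$\#\{\text{neurons that are untyped or have a type in }V\}\le3|V|+|U|-34.\tag{9}$$

In particular, the number $N_0$ of untyped neurons satisfies $0\le N_0\le|U|-34$.

Say that a flat *holds* its wall $H$ if it is served by a neuron whose type is the direction of $H$. We have:

$$\text{a wall with direction in }U\text{ cannot be held by both its host and a guest.}\tag{10}$$

Indeed, these two flats and, if $\nu=1$, the probe of the guest at that wall cross pairwise. They would require $2+\nu$ neurons of the same type.

*Step 2: a frame that the untyped neurons miss.* Let $\mathcal D$ be the family of direction sets of the items served by an untyped neuron. Its members have at most three elements and intersect pairwise, and no direction lies in all of them.

The family has at most three members of size two. These members either form a triangle or share a direction. In the second case, a member avoiding that direction must contain all their other elements.

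There are also at most nine pairs of directions such that every member contains one of them. To find these, fix $D\in\mathcal D$, choose $D_i\in\mathcal D$ avoiding $i$ for each $i\in D$, and take the pairs $\{i,i'\}$ with $i\in D$ and $i'\in D_i$.

Call a set of directions *bad* if it belongs to the family of some untyped neuron. There are at most $3N_0<3|U|$ bad pairs, so some $h\in U$ lies in at most five. Let $Y$ consist of the $i\in U\setminus\{h\}$ for which $\{h,i\}$ is not bad. Then

$$|Y|\ge|U|-6\ge N_0+28.$$

The set $Y$ contains at most $9N_0(|Y|-2)$ bad triples. This is less than $\binom{|Y|}3$, because $(N_0+28)(N_0+27)>54N_0$. Choose a triple $\{j_1,j_2,j_3\}\subseteq Y$ that is not bad, and let $J=(j_1,j_2,j_3,h)$.

The cell flat of $(C,J)$ is served by a typed neuron, so it holds some wall $H(C,J,o)$. Choose such an $o$ and put $(C,o)$ in $P_k$. Doing this for every cell defines a position $P_k$. In layers $0$ and $L$, the neuron given by the last hypothesis for direction $i$ serves the guards of that direction, and so has type $i$. We can therefore choose $P_0=P_{\rm in}$ and $P_L=P_{\rm out}$.

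*Step 3: a conflict produces an array of bridges.* Suppose that $(C,o)\in P_k$ conflicts with $(C',o')\in P_{k'}$, where $k'\in\{k,k+1\}$. It remains to derive a contradiction. In layer $k$ we use the types and the objects $U,Y,J$ constructed for $(k,C)$. In layer $k'$ we use those constructed for $(k',C')$, written with primes.

The sets $Y\setminus\{j_o,h'\}$ and $Y'\setminus\{j'_{o'},h\}$ have at least $|U|-8$ and $|U'|-8$ elements. Dividing their intersection evenly gives disjoint subsets $V$ and $V'$ with

$$|U|\le2|V|+9,\qquad|U'|\le2|V'|+9.\tag{11}$$

Since $|U|,|U'|\ge34$, we have $|V|,|V'|\ge13$. For each $(i,i')\in V\times V'$, the sequence (5) defines a wire. Place its bridge in row $i$ and column $i'$ of an array.

Consider this wire in layer $k$. The cell flat holds $H_0$. By (10), the flat $\{H_0,H_1\}$ does not hold $H_0$. Its direction set is not bad, so it holds $H_1$. For the same reasons $\{H_1,H_2\}$ holds $H_2$, and then the bridge does not hold $H_2$. Thus every neuron of layer $k$ serving this bridge is untyped or has type $i'$. Arguing from the other end, every neuron of layer $k'$ serving it is untyped or has type $i$.

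*Step 4: one layer cannot pass from columns to rows.* For each untyped neuron of layer $k$, mark the bridges of the array that it serves. There are at most three. A neuron of type $i'\in V'$ serves bridges only in column $i'$. Among those, mark the ones whose walls of direction $i'$ have the smallest and the largest label. By (9) and (11), the number of marked bridges is at most

$$2(3|V'|+|U|-34)+(|U|-34)\le6|V|+6|V'|-75.\tag{12}$$

Let $u,v$ be distinct unmarked bridges in one row, and suppose a neuron $\zeta$ of layer $k$ serves $u$. Then $\zeta$ also serves bridges $u^-,u^+$ in the column of $u$, whose walls in the column direction have smaller and larger labels than that of $u$. These bridges have no direction in common with $v$. Conditions (R1) and (R2) give $u\to u^+\to v$ and $v\to u^-\to u$. By (8),

$$\zeta(p_u)<\zeta(q_v),\qquad\zeta(p_v)<\zeta(q_u).$$

The same inequalities hold if $\zeta$ serves $v$. If it serves neither, then $\zeta(p_u)\le\zeta(q_u)$ and $\zeta(p_v)\le\zeta(q_v)$. Consequently, every sum $\Psi$ of nondecreasing functions of single neurons of layer $k$ satisfies

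$$\Psi(p_u)+\Psi(p_v)\le\Psi(q_u)+\Psi(q_v).$$

Such a sum serves at most one unmarked bridge in each row.

A neuron of layer $k'$ is a nondecreasing function of two such sums, trivially so if $k'=k$. It serves a bridge only if one of the two sums does. A neuron of type $i\in V$ therefore serves at most two unmarked bridges, while an untyped neuron serves at most three. Every bridge is served in layer $k'$, so the count leading to (12), with the roles exchanged, bounds the number of unmarked bridges by $6|V|+6|V'|-75$ as well.

Adding the two bounds gives $|V||V'|\le12|V|+12|V'|-150$, that is,

$$(|V|-12)(|V'|-12)\le-6.$$

This contradicts $|V|,|V'|\ge13$. ■

### 3.4. Lower bounds for training

**Theorem 13** *Let $n\ge34$ and suppose that Assumption 1 holds. There is $\gamma>0$, depending only on $n$, such that for infinitely many $d$ there is a monotone data set $x,y:S\to\mathbb{R}^n$ with $d$ samples and the following properties.*

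1. *We have $\|y(p)-x(p)\|\le\frac12$ for all $p$, and distinct inputs differ by at least $\gamma$ in every coordinate.*
2. *Networks of width $n$ with $A=0$ fit the data.*
3. *Every network of width at most $2n-34$ with $\|A\|\le\gamma$ and training error at most $\gamma$ has depth at least $2^{\gamma d}$.*
4. *Networks of width $2n$ and depth $O(nd^3)$ with $A=0$ fit the data. So do networks of width $n$ and depth $O(nd)$ with $A=-I/\gamma$.*

**Proof** Apply Section 3.2 with $r=n$ to the puzzle of Lemma 8(a), and put $x=x^{\omega_{\rm in}}$ and $y=x^{\omega_{\rm out}}$. Then $14M\le d\le14MQ$. Property 1 follows from (6), (7) and Lemma 11. Lemmas 9 and 11 show that the data are monotone, and applying Lemma 4 to each flip gives property 2.

For property 3, let $\Phi$ be such a network, of depth $\ell$. By Lemma 2, $\Phi-A$ consists of $L=\ell+2$ simple layers. All of them have at most $2n-34$ coordinates, as does the input. Let $z^L=(\Phi-A)\circ x$. We have $\|x(p_u)-x(q_u)\|\le2K+1$ for every flat $u$. If $u$ owns a wall of direction $i$ in $\omega_{\rm out}$, then

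$$z_i^L(p_u)-z_i^L(q_u)\ge\eta-2\gamma-(2K+1)\gamma>0.\tag{13}$$

Every flat owns a wall, so (13) and Lemma 11 verify the hypotheses of Proposition 12 with $\nu=0$. Hence $\ell+2\ge2\cdot3^M$. Since $\gamma\le1/(14Q)$, this gives $\ell\ge3^M\ge2^{\gamma d}$.

The first part of property 4 is Proposition 5(a). For the second, property 1 shows that $y+x/\gamma=(1+1/\gamma)x+(y-x)$ has the order type of $x$, so Lemma 3 applies. ■

Property 1 shows that these data have a Lipschitz constant bounded independently of $d$. By Proposition 5(b), the lower bound in property 3 cannot be raised above $2^{O(d\log d)}$ for any data that width $n$ fits. The same construction shows that the necessary width is hard even to estimate.

**Theorem 14** *Fix $n\ge34$, suppose that Assumption 1 holds, and let $\gamma$ be as in Theorem 13. Given a rational data set in $\mathbb{R}^n$, it is PSPACE-hard to distinguish the following cases.*

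- *Networks of width $n$ with $A=0$ fit the data.*
- *Every network of width at most $2n-34$ with $\|A\|\le\gamma$, of any depth, has training error greater than $\gamma$.*

**Proof** Given a puzzle as in Lemma 8(b), the data $(x^{\omega_{\rm in}},x^{\omega_{\rm out}})$ can be computed in polynomial time. If the puzzle is solvable, Lemmas 9, 11 and 4 give the first case. If it is not, (13) and Proposition 12 give the second. ■

### 3.5. A lower bound for uniform approximation on the cube

The networks in property 2 of Theorem 13 could be very steep between the samples. To obtain a Lipschitz target on a whole cube, we add $r$ coordinates that record location and pass unchanged to the output. Each direction then needs two neurons, which is the role of the probes.

**Theorem 15** *Let $n\ge68$ be even and suppose that Assumption 1 holds. There are $\gamma,c>0$ and a Lipschitz monotone map $f:[0,1]^n\to\mathbb{R}^n$ with the following properties.*

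1. *The map $f$ is a uniform limit of networks of width $n$ with $A=0$.*
2. *For all small $\varepsilon>0$, every network $\Phi$ of width at most $3n/2-34$ with $\|A\|\le\gamma$ and $\|\Phi-f\|_{L^\infty([0,1]^n)}\le\varepsilon$ has depth at least*
$$\exp\left(\frac{c}{\varepsilon\log^2(1/\varepsilon)}\right).$$
3. *Accuracy $\varepsilon$ is achieved at width $2n$ with $A=0$ and depth $O(\varepsilon^{-3n})$.*

**Proof** Put $r=n/2$ and write points as $(g,\xi)\in\mathbb{R}^r\times\mathbb{R}^r$. We first treat one puzzle from Lemma 8(a), with $x=x^{\omega_{\rm in}}$.

*Step 1: a map for each state.* For a flat $u$, let $[\underline c_i(u),\overline c_i(u)]$ be the interval between the $i$-th coordinates of $p_u$ and $q_u$, computed from (6) and the second line of (7). These intervals have length at least $\eta$. In the direction of a wall, the interval of each guest is contained in that of the host. In any state, the flats owning walls of direction $i$ have $i$-th intervals at mutual distance at least $\eta$.

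Let $\rho(a)=\min\{1,\max\{0,4a/\eta\}\}$. Let $\kappa=\kappa(u)$ be the direction of a wall that $u$ owns in $\omega_{\rm in}$. Define the monotone function

$$\tau_u(g,\xi)=\min\Big\{\min_i\rho\big(g_i-\underline c_i(u)+\tfrac\eta4\big),\ \max\big\{\max_i\rho(g_i-\overline c_i(u)),\ \rho(\xi_\kappa-x_\kappa(q_u))\big\}\Big\}.$$

For a state $\omega$, define

$$F_i^\omega(g,\xi)=\sum_u\max\big\{\tau_u(g,\xi),\ \rho\big(g_i-\overline c_i(u)-\tfrac\eta4\big)\big\},$$

where the sum is over the flats owning a wall of direction $i$ in $\omega$.

The term of $u$ is 0 for $g_i\le\underline c_i(u)-\eta/4$. It equals $\tau_u$ for $g_i\le\overline c_i(u)+\eta/4$, and it is 1 for $g_i\ge\overline c_i(u)+\eta/2$. Different terms thus vary in disjoint slabs, so $F^\omega_i$ is monotone and $4/\eta$-Lipschitz.

Suppose that $g\preceq g'$ and $\tau_u(g,\xi)>\tau_u(g',\xi')$. Since $\tau_u(g,\xi)>0$, we have $g_i>\underline c_i(u)-\eta/4$ for all $i$. We also have $g_i'<\overline c_i(u)+\eta/4$ for all $i$. Otherwise the second argument of the outer minimum would be 1 at $(g',\xi')$, giving $\tau_u(g',\xi')\ge\tau_u(g,\xi)$. Therefore, if $u$ owns a wall of direction $i$ in $\omega$,

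$$F_i^\omega(g,\xi)-F_i^\omega(g',\xi')=\tau_u(g,\xi)-\tau_u(g',\xi')>0.\tag{14}$$

*Step 2: width $n$ approximates $(g,F^{\omega_{\rm out}})$.* Start from the identity map and replace $\xi_1,\dots,\xi_r$ by $F_1^{\omega_{\rm in}},\dots,F_r^{\omega_{\rm in}}$, one at a time. Then follow the flips of Lemma 9. Consecutive maps $X,X'$ in this sequence differ in one coordinate.

Suppose $X(p)\preceq X(q)$. For each flat $u$, either $\xi_{\kappa(u)}$ is still a coordinate of $X$, or some coordinate of $X$ is an $F_i^\omega$ containing the term of $u$. In both cases $\tau_u(p)\le\tau_u(q)$, by the definition of $\tau_u$ or by (14). The new coordinate is a monotone function of $g$ and the $\tau_u$, so $X'(p)\preceq X'(q)$.

Restrict these maps to a generic sample set from Section 2.3, and add $\varepsilon'g_1$ to every coordinate. For small $\varepsilon'>0$, the resulting configurations are generic. The relation $\preceq$ is unchanged in each, because $g_1$ is itself a coordinate. The first configuration has the order type of the inputs. Lemmas 3 and 4 show that width $n$ with $A=0$ fits $(g,F^{\omega_{\rm out}})$ on the samples, and (4) gives uniform approximation.

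*Step 3: a realization of order 1.* Place the samples $p_u,q_u$ of a flat at

$$(\underline c(u),x(p_u))\qquad\text{and}\qquad(\overline c(u),x(q_u)).$$

For the probe of $(u,H)$, where $H$ has direction $i$, give the first sample $g_i=\overline c_i(u)$ and all other coordinates $t(u)-K-\frac13$. Give the second sample $g_i=\underline c_i(u)$ and all other coordinates $t(u)+K+\frac13$.

Conditions (R1) and (R2) follow from the bounds on the labels, as in Lemma 11. Condition (R3) follows from Lemma 11 and the inclusion of each guest's interval in its host's. The two samples of every item are at distance at most $2K+1$.

The input coordinate $\xi_i$ serves all flats owning a wall of direction $i$ in $\omega_{\rm in}$. We have $\tau_u(p_u)=1$ and $\tau_u(q_u)=0$. By (14), $F_i^{\omega_{\rm out}}$ therefore serves, with margin 1, all flats owning a wall of direction $i$ in $\omega_{\rm out}$. The output coordinate $g_i$ serves the probes of direction $i$ with margin at least $\eta$.

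The estimate (13) now applies to all items. By Proposition 12 with $\nu=1$, a network of width at most $3r-34$ with $\|A\|\le\gamma$ and error at most $\gamma$ on these samples has depth at least $3^M$. This argument is unaffected by translating the inputs or the targets, or by scaling the inputs, targets and error by a common positive factor.

*Step 4: combining all scales.* For $\mu=1,2,\dots$, carry out the construction with $M=2^\mu$. All sample coordinates and slab ranges lie in the interior of an interval of length $c_02^\mu$, and $0\le F_i^{\omega_{\rm out}}\le c_02^\mu$, where $c_0$ depends only on $n$. Scale inputs and outputs by

$$\theta_\mu=\frac{1}{2c_0\mu^22^\mu}.$$

The intervals now have lengths $1/(2\mu^2)$, whose sum is less than 1. Translate the inputs along the diagonal so that these become disjoint closed intervals $T_\mu\subset[0,1]$.

Let $F$ be the sum of the resulting maps $F^{\omega_{\rm out}}$, and put $f=(g,F)$. The series converges uniformly on $\mathbb{R}^n$. The $i$-th component of term $\mu$ is constant for $g_i$ below $T_\mu$, and also for $g_i$ above $T_\mu$. Hence $f$ is monotone and $4/\eta$-Lipschitz.

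The slabs of different scales are disjoint, so (14) holds for finite sums, up to the factor $\theta_\mu$. Step 2 therefore applies to every partial sum, with the puzzles solved one after another. This proves property 1.

The samples of scale $\mu$ lie in $T_\mu^n$, where all other terms are constant. By Step 3, accuracy $\varepsilon\le\gamma\theta_\mu$ requires depth at least $3^{2^\mu}$. For the largest such $\mu$, we have $\varepsilon>\gamma\theta_\mu/8$ and $\mu=O(\log(1/\varepsilon))$. Thus $2^\mu\ge c/(\varepsilon\log^2(1/\varepsilon))$ for some $c>0$, which proves property 2. Property 3 follows from Proposition 5(a) and (4). ■

## 4. Conclusions

When the skip connection is small, the width $2n$ used by Marchi et al. (2021) is, up to an additive constant, the smallest that guarantees polynomial depth on finite data with generic inputs. This remains true for data that width $n$ can fit. At widths from $n$ to $2n-34$, the ability to reduce the training error by adding layers can require exponentially many of them, and deciding whether it is possible at all is PSPACE-hard.

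We have not optimized the constant 34, and our $\gamma$ is only inverse polynomial in $n$. For Lipschitz targets on the cube, our lower bound stops at width $3n/2-34$. Whether it extends to $2n-O(1)$ remains open.
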